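# The exact convergence rate of the Bridge algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bridge algorithm of Papavassiliou and Russell approximates a value function with an arbitrary hypothesis class by fitting amplified backups and averaging the fits. Its guarantee requires a lookahead $j$ comparable to the horizon $1/(1-\gamma)$. We ask how much of this lookahead can be replaced by further averaging. With $b=\gamma^j/(1-\gamma^j)$, the optimal convergence factor over all ways of weighting the fits is exactly $\tanh^2(\frac{\pi}{2}\sqrt b)$. The largest constant step size that works for every class is $\Theta(e^{-\pi\sqrt b})$. One-step backups therefore always suffice, but the worst-case number of iterations is exponential in the square root of the horizon. For reversible chains it is nearly linear in the horizon. We also find the optimal factor for every other amplification of the backup, and show that none avoids the exponential.

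## 1 Introduction

Many reinforcement learning methods evaluate a policy by repeatedly backing up an estimate of the value function and fitting a hypothesis to the result. Whether this converges depends on the hypothesis class. With on-policy sampling, linear classes are safe [Tsitsiklis and Van Roy, 1997]. Their error is at most $1/\sqrt{1-\gamma^2}$ times that of the best hypothesis, a factor that Mou *et al.* [2020] show to be statistically optimal. Recent finite-sample guarantees cover closed convex classes [van der Laan and Kallus, 2026]. With a nonconvex class the iteration can stall or oscillate, even when the class contains the true value function.

Papavassiliou and Russell [1999] proposed a remedy called Bridge. It multiplies the $j$-step Bellman residual by $1/(1-\gamma^j)$, fits a hypothesis to the resulting target, and averages the fit with the current estimate. Their error bound holds for every class, but it is finite only if $\gamma^j<0.64$. Backups that long give up much of the advantage of temporal differences over Monte Carlo returns.

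This paper asks at what rate Bridge can exchange lookahead for iterations. Write $b=\gamma^j/(1-\gamma^j)$. We show that the optimal convergence factor per call to the learner is

$$\alpha^*=\tanh^2\!\Big(\frac{\pi}{2}\sqrt b\Big)$$

for every $\gamma$ and $j$. Every larger factor is achieved by explicit fixed weights. No smaller factor is achieved by any weights, even weights chosen with full knowledge of the problem. We also show that the plain iteration with constant step $\rho$ converges to an error bound when $\rho<1-\alpha^*$, and can cycle once $\rho$ is larger by an absolute constant factor.

Section 2 sets up the problem. Section 3 constructs the hard examples, and Section 4 gives the matching algorithms. Section 5 treats inexact learning, reversible chains and other amplifications. Section 6 discusses related techniques and the limits of the results.

## 2 Definitions

### 2.1 MDP

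A fixed policy turns an MDP into a Markov chain with bounded rewards and discount factor $\gamma\in(0,1)$. Let $\mu$ be a stationary distribution. Norms and inner products are those of $L^2(\mu)$. Let $V^*$ be the true value function and $T$ the one-step backup operator.

Fix a lookahead $j\ge1$, put $\zeta=\gamma^j$, and let $P$ be the $j$-step transition operator. Then $\|P\|\le1$ and $T^jV-V^*=\zeta P(V-V^*)$.

For a *throw* $L>0$, define the amplified backup $B_L=I+L(T^j-I)$. It satisfies

$$B_LV-V^*=A(V-V^*),\qquad A=L\zeta P-(L-1)I.$$

Bridge uses the *standard throw* $L=1/(1-\zeta)$. For this throw we write $B$, and $A=b(P-I)$.

### 2.2 Function Approximation

The hypothesis class $\mathcal H$ is any subset of $L^2(\mu)$ in which nearest points exist. The learner $\Pi_{\mathcal H}$ returns a nearest point, with ties broken arbitrarily. We write $h=\Pi_{\mathcal H}V^*$ and $\varepsilon=\|h-V^*\|$.

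A *Bridge method* with throw $L$ starts from $V_0$ and computes

$$W_n=\Pi_{\mathcal H}B_LV_n,\qquad n=0,1,\dots$$

Both $V_n$ and the output $\tilde V_n$ after $n$ calls must be affine combinations of $V_0,W_0,\dots,W_{n-1}$. The weights sum to one and are otherwise unrestricted. This covers the original adaptive rule, as well as the *constant-step iteration*

$$V_{n+1}=(1-\rho)V_n+\rho\,\Pi_{\mathcal H}BV_n,\qquad 0<\rho\le1. \tag{1}$$

A factor $\alpha\in(0,1)$ is *attainable* if some Bridge method guarantees

$$\|\tilde V_n-V^*\|\le C\big(\varepsilon+\alpha^n\|V_0-V^*\|\big) \tag{2}$$

for all chains, classes, $V_0$ and $n$. The constant $C$ may depend on $\gamma,j,L$ and $\alpha$.

If $L(1-\zeta)\le1/2$, no factor is attainable. Indeed, with one state, zero reward, $\mathcal H=\{0,1\}$ and $V_0=1$, the learner may return $1$ forever. We therefore assume $L(1-\zeta)>1/2$.

### 2.3 The Conic

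For complex $q$, let

$$\psi(q)=L\zeta|q|-(L-1)\operatorname{Re}q,\qquad \Omega=\{q:\psi(q)<1/2\}.$$

The domain $\Omega$ is convex, symmetric about the real axis, and bounded by a conic with a focus at $0$. Our assumption on $L$ says that $1\in\Omega$.

Let $F(z)=\sum_{k\ge1}f_kz^k$ be the conformal map of the unit disc onto $\Omega$ with $f_1>0$. Its coefficients are real, and it maps $[0,1)$ increasingly onto $\Omega\cap[0,\infty)$. Define $\alpha^*\in(0,1)$ by

$$F(\alpha^*)=1.$$

For the standard throw the conic is a parabola, and $\Omega=\{q:|\operatorname{Im}\sqrt q|<1/(2\sqrt b)\}$. Since $\operatorname{artanh}$ is an odd conformal map of the disc onto the strip $|\operatorname{Im}w|<\pi/4$,

$$F(z)=\frac{4}{\pi^2b}\operatorname{artanh}^2\sqrt z,\qquad f_k=\frac{4}{\pi^2b}\cdot\frac1k\sum_{i=1}^k\frac1{2i-1}. \tag{3}$$

These coefficients are positive and decreasing, and $\alpha^*=\tanh^2(\frac\pi2\sqrt b)$. We put

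$$\rho^*=\operatorname{sech}^2\!\Big(\frac\pi2\sqrt b\Big),$$

which lies between $e^{-\pi\sqrt b}$ and $4e^{-\pi\sqrt b}$.

We use three classical inequalities for conformal maps onto convex domains [Duren, 1983; Strohhäcker, 1933]. For $|z|<1$,

$$|F'(z)|\ge \frac{f_1}4,\qquad \operatorname{Re}\frac{zF'(z)}{F(z)}>\frac12,\qquad (1-|z|^2)|F'(z)|\le2\operatorname{dist}(F(z),\partial\Omega). \tag{4}$$

In particular, $1/F'$ and $F/(zF')$ are bounded analytic functions. Because $\partial\Omega$ is an analytic curve, $F$ extends conformally across the unit circle, except at one point if $\Omega$ is unbounded. On the circle, $zF'(z)$ points along the outward normal of $\Omega$ at $F(z)$.

## 3 Slow Convergence and Nonconvergence of Bridge

Our examples have zero rewards, so $V^*=0$ and $B_L=A$. Let $\tau$ be the uniform distribution on the unit circle $\mathbb T$.

Take a measure $\lambda$ on $\mathbb T$ of finite mass $\Lambda>0$ and a measurable function $p:\mathbb T\to\mathbb T$. The states are pairs $(z,y)\in\mathbb T^2$. One step of the chain multiplies $y$ by a $j$th root of $p(z)$, so $\mu=(\lambda/\Lambda)\times\tau$ is stationary. Define

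$$U_m(z,y)=\sqrt{2\Lambda}\,\operatorname{Re}(yz^{-m}),\qquad m\in\mathbb Z.$$

Averaging over $y$ gives $\|U_m\|^2=\Lambda$ and

$$\langle AU_m,U_{m+d}\rangle=\operatorname{Re}\int\beta(z)z^d\,d\lambda,\qquad \beta=L\zeta p-(L-1). \tag{5}$$

**Lemma 1** *For every $s\in(0,1)$, one can choose $p$ and $\lambda$ so that $\Lambda=1$ and*

$$\langle AU_m,U_{m+d}\rangle=\frac{s^d}{2F(s)}\qquad\text{for all } m\in\mathbb Z,\ d\ge1.$$

*Proof.* Take $p=\bar F/|F|$. The gradient of $\psi$ at $F(z)$ is then $\overline{\beta(z)}$, so $zF'(z)$ is a positive multiple of $\overline{\beta(z)}$. Hence

$$\frac1{zF'(z)}=u(z)\beta(z)\quad\text{with } u(z)>0.$$

Multiply by $F$ and take real parts. Since $\operatorname{Re}(\beta F)=\psi(F)=1/2$ on the circle, we get $u=2\operatorname{Re}\big(F/(zF')\big)$.

Let $K_s(z)=(1-s^2)/|1-sz|^2$ be the Poisson kernel, which satisfies $\int gK_s\,d\tau=g(s)$ for bounded analytic $g$. Set

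$$d\lambda=\frac{sF'(s)}{2F(s)}\,uK_s\,d\tau.$$

Taking $g=F/(zF')$ shows that $\Lambda=1$. Taking $g=z^{d-1}/F'$ evaluates (5) as $s^d/(2F(s))$. ∎

The lemma lets us arrange the hypotheses in a sequence from which the learner releases at most one new member per call.

**Theorem 1** *Let $0<s<\alpha^*$. There are a chain, a compact class $\mathcal H$ containing $V^*$, and a hypothesis $V_0$ with $\|V_0-V^*\|=1$, on which every Bridge method with throw $L$ satisfies*

$$\|\tilde V_n-V^*\|\ge\frac{s^{n+1}}{2(L\zeta+|L-1|)}\qquad\text{for all } n.$$

*Proof.* Let $h_m=s^mU_m$, $\mathcal H=\{0,h_0,h_1,\dots\}$ and $V_0=h_0$. For $i<m$, Lemma 1 gives

$$\langle Ah_i,h_m\rangle=\frac{s^{2m}}{2F(s)},$$

which does not depend on $i$. So if $V$ is any affine combination of $h_0,\dots,h_n$ and $m>n$, then

$$\|AV-h_m\|^2=\|AV\|^2-s^{2m}\Big(\frac1{F(s)}-1\Big).$$

Since $F(s)<1$, the target $AV$ is strictly closer to $h_{n+1}$ than to $0$ or to any later hypothesis. The learner therefore returns one of $h_0,\dots,h_{n+1}$.

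By induction, $\tilde V_n$ is an affine combination of $h_0,\dots,h_n$. Consequently

$$\|A\|\,\|\tilde V_n\|\,s^{n+1}\ge\langle A\tilde V_n,h_{n+1}\rangle\ge s^{2n+2}/2,$$

and $\|A\|\le L\zeta+|L-1|$. ∎

The chain can be made ergodic by restarting it from $\mu$ with a small probability $\eta$ at each step. On the mean-zero functions $U_m$, this replaces $\zeta$ by $\zeta'=\zeta(1-\eta)^j$, so we apply Lemma 1 with $\zeta'$. By Carathéodory's kernel theorem [Duren, 1983], the corresponding conformal map tends to $F$ as $\eta\to0$. Its value at $s$ is thus still below one for small $\eta$.

The constant-step iteration can fail outright. Consider a deterministic cycle of length $2j$, and let $v$ equal $1$ on the first half and $-1$ on the second. Then $Av=-2bv$. Take $\mathcal H=\{0,v,-v\}$ and $V_0=\frac{\rho}{2-\rho}v$. If

$$\rho>\frac{2}{4b+1}, \tag{6}$$

the learner returns $-v$, so $V_1=-V_0$ and the iteration oscillates forever. Mixing many rotations produces oscillation at far smaller steps.

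**Theorem 2** *There is an absolute constant $C_0$ with the following property. For all $\gamma$, $j$ and $\rho$ with $C_0\rho^*\le\rho\le1$, there are a finite ergodic chain and a finite class containing $V^*$ and $V_0$ on which (1) approaches a periodic orbit that does not contain $V^*$.*

The proof is in the Appendix.

## 4 The Optimal Bridge

The map that produced the hard examples also supplies the weights. Fix $a\in(\alpha^*,1)$ and put $\theta=1/F(a)<1$. For a bounded sequence of functions $X$, define

$$(QX)_m=\theta\sum_{k\ge1}f_ka^kX_{m-k}.$$

The weights sum to one. With the convention $V_m=W_m=V_0$ for $m<0$, the algorithm is

$$V_n=(QW)_n,\qquad W_n=\Pi_{\mathcal H}B_LV_n,\qquad \tilde V_n=(1-a^2)\sum_{k\ge1}a^{2(k-1)}W_{n-k}. \tag{7}$$

For the standard throw, the fit made $k$ steps ago enters $V_n$ with weight roughly proportional to $a^k(\log k)/k$. The weights are fixed in advance, so no distances or risks have to be estimated.

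### 4.1 Convergence

We measure the whole history at once. For fixed $n$ and $r\in(0,1)$, define

$$\langle X,Y\rangle_r=(1-r^2)\sum_{m<n}r^{2(n-1-m)}\langle X_m,Y_m\rangle,$$

with associated norm $\|\cdot\|_r$. The weights sum to one, and the negative indices have total weight $r^{2n}$. A single function stands for the corresponding constant sequence.

Let $\nu=\sqrt{b+3/2}$ for the standard throw, and $\nu=4L+1$ otherwise.

**Lemma 2** *Let $a\le r<1$, let $W$ be a bounded sequence, and put $Z_m=B_L(QW)_m$. If $\|W-Z\|_r^2\le\|h-Z\|_r^2+\Delta^2$ for some $\Delta\ge0$, then*

$$\|W-V^*\|_r\le\frac{\nu\varepsilon+\Delta}{1-\sqrt\theta}.$$

Thus any sequence that fits its own targets about as well as $h$ does must be close to $V^*$ on average.

*Proof.* We first prove two inequalities for bounded sequences $X$. Both are continuous in $r$, so we may assume $r>a$. For $z\in\mathbb T$, put

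$$\hat X(z)=\sqrt{1-r^2}\sum_{m<n}r^{n-1-m}X_mz^m,\qquad q=F(az/r)\in\Omega.$$

Take the complex inner product to be linear in its first argument. Since $(QX)_m$ depends only on earlier terms, Parseval's identity gives

$$\langle AQX,Y\rangle_r=\theta\int\operatorname{Re}\langle qA\hat X,\hat Y\rangle\,d\tau, \tag{8}$$

and likewise with $I$ in place of $A$. From $\|P\|\le1$ we have $\operatorname{Re}\langle qAx,x\rangle\le\psi(q)\|x\|^2\le\|x\|^2/2$. This gives the first inequality:

$$2\langle AQX,X\rangle_r\le\theta\|X\|_r^2. \tag{9}$$

The second inequality is for the standard throw. Write $q=w^2$, so that $|w-\bar w|\le1/\sqrt b$. For any $x$ and $y$,

$$\begin{aligned}2\operatorname{Re}\langle qAx,y\rangle&\le b|q|\big(\|x\|^2+\|y\|^2\big)-2b\operatorname{Re}\langle qx,y\rangle\\&=b\|wx-\bar wy\|^2\le\big(\|x\|+\sqrt{b|q|}\,\|x-y\|\big)^2.\end{aligned}$$

Let $g=h-V^*$. We have $b|q|\le b\operatorname{Re}q+1/2$ and $\theta\int\operatorname{Re}q\,\|\hat g\|^2d\tau=\langle Qg,g\rangle_r=\varepsilon^2$. Hence

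$$\theta\int b|q|\,\|\hat g\|^2d\tau\le(b+1/2)\varepsilon^2.$$

Take $x=\hat X$ and $y=\hat X-\hat g$. Then (8) and Minkowski's inequality give

$$2\langle AQX,X-g\rangle_r\le\big(\sqrt\theta\,\|X\|_r+\sqrt{b+1/2}\;\varepsilon\big)^2. \tag{10}$$

Now consider a general throw, and let $X=W-h$. The hypothesis of the lemma reads $\|X\|_r^2\le2\langle Z-h,X\rangle_r+\Delta^2$. Here $Z-h=AQX+(B_Lh-h)$ and $\|B_Lh-h\|\le2L\varepsilon$. By (9),

$$(1-\theta)\|X\|_r^2\le4L\varepsilon\|X\|_r+\Delta^2.$$

So $\|X\|_r\le(4L\varepsilon+\Delta)/(1-\theta)$, and adding $\varepsilon$ proves the claim.

For the standard throw, let $X=W-V^*$. The hypothesis reads $\|X\|_r^2\le\varepsilon^2+\Delta^2+2\langle AQX,X-g\rangle_r$. Apply (10), take square roots, and use the triangle inequality in $\mathbb R^3$. The result is $\|X\|_r\le\sqrt\theta\|X\|_r+\sqrt{b+3/2}\,\varepsilon+\Delta$. ∎

Write $G=\|B_LV_0-V_0\|$, and note that $G\le2L\|V_0-V^*\|$.

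**Theorem 3** *For every $a\in(\alpha^*,1)$, every chain and every class, algorithm (7) satisfies*

$$\|\tilde V_n-V^*\|\le\frac{\nu\varepsilon+a^nG}{1-F(a)^{-1/2}}.$$

*Proof.* For $m\ge0$, the learner ensures $\|W_m-Z_m\|\le\|h-Z_m\|$. For $m<0$, we have $\|W_m-Z_m\|=G$. Lemma 2 therefore applies with $r=a$ and $\Delta=a^nG$. By convexity, $\|\tilde V_n-V^*\|\le\|W-V^*\|_r$. ∎

The constant-step iteration never forms the targets of (7). Nevertheless, its hypotheses fit those targets well on average.

**Theorem 4** *For every $\rho<\rho^*$, every chain and every class, iteration (1) satisfies*

$$\|V_n-V^*\|\le\frac{\sqrt{b+3/2}\;\varepsilon+(1-\rho)^{n/2}G}{1-\sqrt\theta},\qquad \sqrt\theta=\frac{\pi\sqrt b}{2\operatorname{artanh}\sqrt{1-\rho}}<1.$$

*Proof.* Let $a=1-\rho$, $r=\sqrt a$ and $f_0=0$. The identity $W_m=(V_{m+1}-aV_m)/\rho$ holds for all integers $m$. Substituting it gives

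$$(QW)_m=\sum_{d\ge0}\kappa_dV_{m-d},\qquad \kappa_d=\frac\theta\rho\,a^{d+1}(f_{d+1}-f_d).$$

The $\kappa_d$ sum to one, and by (3) they are negative for $d\ge1$.

Define $S(V,W)=\|h-BV\|^2-\|W-BV\|^2$, which is affine in $V$. Let $\phi_m=\max_{W\in\mathcal H}S(V_m,W)\ge0$. For $m\ge0$ we have $S(V_m,W_m)=\phi_m$ and $S(V_{m-d},W_m)\le\phi_{m-d}$. The signs of the $\kappa_d$ then give

$$S((QW)_m,W_m)\ge\sum_{d\ge0}\kappa_d\phi_{m-d}.$$

For $m<0$, the same inequality holds with $G^2$ subtracted on the right, because $S(V_0,V_0)\ge\phi_0-G^2$.

Sum over $m<n$ with weights $\rho a^{n-1-m}$. The coefficient of $\phi_k$ telescopes to $\theta a^{n-k}f_{n-k}\ge0$. Therefore

$$\|h-Z\|_r^2-\|W-Z\|_r^2\ge-a^nG^2,$$

and Lemma 2 applies with $\Delta=a^{n/2}G$. Finally, $V_n=\sum_{m<n}\rho a^{n-1-m}W_m$, so $\|V_n-V^*\|\le\|W-V^*\|_r$. ∎

The coefficient $\sqrt{b+3/2}$ is at most $\sqrt2$ times the factor $1/\sqrt{1-\zeta^2}$ for linear classes. Combining the theorems gives our main result.

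**Corollary 1** *For every throw with $L(1-\zeta)>1/2$, the infimum of the attainable factors is $F^{-1}(1)$. For the standard throw it equals $\tanh^2(\frac\pi2\sqrt b)$. The supremum of the step sizes for which (1) converges to $V^*$ whenever $V^*\in\mathcal H$ lies between $\rho^*$ and $C_0\rho^*$.*

Solving for $j$ gives the exchange rate between lookahead and iterations. With the standard throw, a factor $\alpha$ is attainable if

$$j\log\frac1\gamma>\log\Big(1+\frac{\pi^2}{4\operatorname{artanh}^2\sqrt\alpha}\Big),$$

and is not attainable if the reverse strict inequality holds. For $\alpha=1-1/N$, the right side is asymptotic to $\pi^2/\log^2N$. Allowing $N$ iterations per constant reduction in error thus shortens the required lookahead only by a factor of order $\log^2N$.

### 4.2 The Examples Revisited

Papavassiliou and Russell give two examples with $\gamma=0.8$ on which TD fails, and solve them using $j=3$. At that lookahead their error bound is finite only for factors above $0.958$, whereas $\alpha^*\approx0.852$.

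Theorem 4 covers both examples with $j=1$ and $\rho=0.007$. The same step works for every other problem with this discount factor. For $j=1$, the guaranteed step falls quickly as the horizon grows:

| $\gamma$ | $b$ | $\rho^*=1-\alpha^*$ | threshold for reversible chains (Section 5.2) |
|---|---|---|---|
| 0.8 | 4 | $7.4\times10^{-3}$ | 0.118 |
| 0.9 | 9 | $3.2\times10^{-4}$ | 0.054 |
| 0.99 | 99 | $1.1\times10^{-13}$ | 0.005 |

## 5 Extensions

### 5.1 Inexact learning

Suppose the learner in (7) guarantees only $\|W_m-Z_m\|^2\le\|h-Z_m\|^2+\delta$. This is what a PAC agnostic learner provides when it succeeds, and $W_m$ need not lie in $\mathcal H$. The proof of Theorem 3 then applies with $\Delta^2=a^{2n}G^2+\delta$. The numerator of the bound increases by $\sqrt\delta$, regardless of the number of iterations.

### 5.2 Reversible chains

The exponential slowdown requires an irreversible chain.

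**Theorem 5** *On reversible chains, iteration (1) satisfies a bound of the form (2) with some $\alpha<1$ whenever $\rho<2/(4b+1)$. For $\rho=1/(4b+1)$, one may take $\alpha=\sqrt{1-\rho}$ and $C=O(b+1)$. For $j=1$, the threshold $2/(4b+1)$ cannot be increased.*

*Proof.* Let $a=1-\rho$. Choose $r\in[\sqrt a,1)$ with $r>a$ and $\theta:=4b\rho/(r+a)<1$. Redefine $Q$ to have weights $\rho a^{k-1}$, so that $V=QW$.

In (8), the multiplier $\theta q$ is replaced by $\rho z/(r-az)$, whose real part on $\mathbb T$ is at least $-\rho/(r+a)$. The operator $A$ is self-adjoint with spectrum in $[-2b,0]$, so (9) holds with the new $\theta$.

The general-throw argument in Lemma 2 uses only (9) and the fact that $Q$ preserves constants. As in Theorem 3, it gives

$$\|W-V^*\|_r\le\frac{(4L+1)\varepsilon+r^nG}{1-\sqrt\theta}.$$

Since $r^2\ge a$, convexity gives $\|V_n-V^*\|^2\le\frac{\rho}{1-r^2}\|W-V^*\|_r^2$. For $\rho=1/(4b+1)$, take $r=\sqrt a$, which makes $\theta\le1/2$. The last claim follows from (6), because the cycle of length two is reversible. ∎

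### 5.3 Other throws

Papavassiliou and Russell regard their throw as somewhat arbitrary and suggest aiming nearer or farther. No fixed choice removes the exponential.

**Corollary 2** *For every throw with $L(1-\zeta)>1/2$,*

$$1-\alpha^*\le2\exp\Big(-\frac{\zeta}{2\sqrt{1-\zeta}}\Big).$$

*Proof.* For $x\in[0,1]$, choose $y>0$ with $x+iy\in\partial\Omega$. Then $L\zeta|x+iy|=\frac12+(L-1)x\le L(1-\zeta+x)$, so

$$\zeta^2y^2\le(1-\zeta)(1+x)\big(1-\zeta+(1+\zeta)x\big)\le4(1-\zeta).$$

Every point of $[0,1]$ is thus within $y_0=2\sqrt{1-\zeta}/\zeta$ of $\partial\Omega$. By (4),

$$1=\int_0^{\alpha^*}F'(t)\,dt\le y_0\log\frac{1+\alpha^*}{1-\alpha^*},$$

and rearranging gives the claim. ∎

## 6 Other Approaches

### 6.1 Alternatives

Our lower bounds concern Bridge methods, and do not apply to every reduction to agnostic learning. In particular, they do not cover the alternative, noted by Papavassiliou and Russell, of projecting each backup onto the convex hull of $\mathcal H$ with an inner loop [Lee *et al.*, 1995]. That loop uses targets that are not of the form $B_LV$.

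For a reversible chain, the Bellman residual is the negative gradient of a convex quadratic. Iteration (1) is then a form of the Frank–Wolfe method with a nearest-point oracle, studied by Garber and Wolf [2021].

For a general chain, (1) is a Frank–Wolfe iteration on the convex hull of the pairs $(W,\|W\|^2)$ with $W\in\mathcal H$. The operator is $(V,t)\mapsto(-2BV,1)$, which is monotone. Hough [2026] proves asymptotic convergence of such iterations on compact finite-dimensional sets with vanishing, nonsummable steps. Harks [2026] obtains rates on polytopes under a coercivity condition, with instance-dependent constants. Fourier arguments have also been applied to Frank–Wolfe with affine operators; see [arXiv:2612.49211] and its references. To our knowledge, none of this work determines the geometric factor or the critical step found here.

Several of our tools are borrowed. Exponential weighting combined with Parseval's identity is standard in robust control and in its application to algorithms [Lessard *et al.*, 2016]. The sequence $\kappa_d$ is a multiplier of the kind introduced by Zames and Falb [1968]. Van Scoy and Lessard [2019] construct worst-case trajectories for such analyses. Conformal maps have been used to design optimal iterations for linear systems [Niethammer and Varga, 1983] and for optimization [Wu *et al.*, 2024].

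### 6.2 New Directions

Three questions remain open. We have located the critical constant step only up to an absolute factor. We have not treated methods that change the throw between calls. Finally, we have counted calls to the learner rather than samples, and the best practical lookahead depends on both.

## 7 Conclusion

Bridge converges to an error bound with one-step backups, for every hypothesis class and every discount factor. Its optimal rate is determined by the conformal map onto a conic region. The Taylor coefficients of this map give the best weights, and the reciprocal of its derivative gives the hardest Markov chain. For the original throw the conic is a parabola, and the worst-case number of iterations per digit of accuracy is asymptotically of order $\exp\big(\pi\sqrt{\gamma^j/(1-\gamma^j)}\big)$.

## References

[arXiv:2612.49211] High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. Preprint.

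[Duren, 1983] P. L. Duren. *Univalent Functions*. Springer, 1983.

[Garber and Wolf, 2021] D. Garber and N. Wolf. Frank-Wolfe with a nearest extreme point oracle. arXiv:2102.02029.

[Harks, 2026] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

[Hough, 2026] M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

[Kaluza, 1928] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28:161–170, 1928.

[Lee *et al.*, 1995] W. S. Lee, P. L. Bartlett, and R. C. Williamson. On efficient agnostic learning of linear combinations of basis functions. In *Proceedings of COLT*, pages 369–376, 1995.

[Lessard *et al.*, 2016] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

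[Mou *et al.*, 2020] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

[Niethammer and Varga, 1983] W. Niethammer and R. S. Varga. The analysis of k-step iterative methods for linear systems from summability theory. *Numerische Mathematik*, 41:177–206, 1983.

[Papavassiliou and Russell, 1999] V. A. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. In *Proceedings of IJCAI*, 1999.

[Strohhäcker, 1933] E. Strohhäcker. Beiträge zur Theorie der schlichten Funktionen. *Mathematische Zeitschrift*, 37:356–380, 1933.

[Tsitsiklis and Van Roy, 1997] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[van der Laan and Kallus, 2026] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

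[Van Scoy and Lessard, 2019] B. Van Scoy and L. Lessard. Integral quadratic constraints: Exact convergence rates and worst-case trajectories. arXiv:1903.07668.

[Wu *et al.*, 2024] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

[Zames and Falb, 1968] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.

## A Proof of Theorem 2

Enlarging $C_0$ makes the claim vacuous for bounded $b$. We may therefore assume that $b$ is large and that $\rho\ge4e^{5-\pi\sqrt b}$. If (6) holds, we use the cycle of Section 3 and need only the last step below. So assume also that $\rho<1/(2b)$. Put $a=1-\rho$ and $\eta=b^{-1/2}$, so that $\rho=O(\eta^2)$.

Use the rotation chain of Section 3 with $\mathcal H=\{0\}\cup\{U_m:m\in\mathbb Z\}$. Define

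$$V_n=\rho\sum_{k\ge1}a^{k-1}U_{n-k},\qquad c(d)=\langle AV_n,U_{n+d}\rangle=\operatorname{Re}\int\beta\,\frac{\rho z^{d+1}}{1-az}\,d\lambda.$$

We will arrange that

$$c(0)>\Lambda/2\qquad\text{and}\qquad c(0)>\sup_{d\ne0}c(d). \tag{11}$$

Then $U_n$ is the unique hypothesis nearest to $BV_n$, so $(V_n)$ is an orbit of (1). Also $V_n\ne0$, since $c(0)>0$. The measure $\lambda$ will consist of a continuous part and one atom, contributing $c_1$ and $c_2$ to $c$.

**The continuous part.** Take $p$ and the measure from Lemma 1 with $s=a$. Then

$$c_1(d)=\frac{aF'(a)}{2F(a)}\int\frac{\rho z^d}{(1-az)F'(z)}K_a\,d\tau.$$

For $d\ge0$, the Poisson formula gives $c_1(d)=c_*a^d$, where $c_*=\frac{a}{2(1+a)F(a)}$.

For negative $d$, note from (3) that $1/F'$ is a positive multiple of $(1-z)E(z)$, where

$$E(z)=\Big(\sum_{k\ge0}\frac{z^k}{2k+1}\Big)^{-1}.$$

If a power series has positive log-convex coefficients and constant term one, all nonconstant coefficients of its reciprocal are nonpositive [Kaluza, 1928]. Since $E(1^-)=0$, it follows that $E(z)=\sum_{k\ge1}e_k(1-z^k)$ with $e_k\ge0$ and $\sum e_k=1$.

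Using $\int z^iK_a\,d\tau=a^{|i|}$, we find that $c_1(d)$ is a fixed positive multiple of $\sum_ke_k\big(\chi(d)-\chi(d+k)\big)$, where

$$\chi(d)=(1+a)\sum_{i\ge0}a^i\big(a^{|d+i|}-a^{|d+i+1|}\big).$$

For $D\ge0$, summation gives $\chi(D)=a^D$ and $\chi(-D)=a^D(1-tD)$, with $t=\rho(1+a)/a$. If $k\ge D$, then

$$\chi(-D)-\chi(k-D)\le a^D-a^{k-D}\le a^D(1-a^k).$$

If $k<D$, put $D'=D-k$. Then

$$\chi(-D)-\chi(-D')\le(1-a^k)\,a^{D'}(tD'-1)\le(1-a^k)\frac{1+a}{ea}\le0.8\,(1-a^k).$$

Comparing term by term with $d=0$ gives

$$c_1(d)\le c_*\max\{a^{|d|},\,0.8\}\qquad\text{for all } d. \tag{12}$$

**The atom.** Let $z_0=e^{4i\rho}$ and

$$\xi=c_*\Big(1-\eta-\frac i4\Big)\frac{\bar z_0-a}{\rho}=c_*\Big(-\eta-i\Big(\frac{17}4-4\eta\Big)+O(\rho)\Big).$$

For large $b$ we have $\operatorname{Re}\xi<0$. Place at $z_0$ the mass

$$m_0=\frac{|\xi|^2}{-2b\operatorname{Re}\xi}\le10c_*\eta,$$

and redefine $p(z_0)=1+\xi/(m_0b)$. Then $|p(z_0)|=1$ and $m_0\beta(z_0)=\xi$. With $x=4\rho d$,

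$$c_2(d)=c_*\big((1-\eta)\cos x+\tfrac14\sin x\big).$$

**Verification of (11).** We have $c(0)=c_*(2-\eta)$ and $\Lambda=1+m_0$. The first inequality therefore holds if $F(a)<\frac{2a}{1+a}(1-3\eta)$. The right side is $1-3\eta-O(\eta^2)$, while

$$F(a)\le\Big(\frac{\log(4/\rho)}{\pi\sqrt b}\Big)^2\le\Big(1-\frac{5\eta}\pi\Big)^2.$$

Since $10/\pi>3$, the inequality holds for large $b$.

For the second inequality, let $\ell(x)=\frac14\sin x-\frac12(1-\cos x)$, which is always below $0.06$. Since $\eta\le1/2$,

$$\frac{c(d)-c(0)}{c_*}\le\frac{c_1(d)}{c_*}-1+\ell(x).$$

There are three cases.

- If $|x|\ge1$, then $a^{|d|}\le e^{-1/4}<0.8$. By (12), the right side is below $-0.14$.
- If $-1<x<0$, then $c_1(d)<c_*$ by (12), and $\ell(x)<0$.
- If $0<x<1$, then $a^d-1\le e^{-x/4}-1\le-x/4+x^2/32$, while $\ell(x)\le x/4-x^2/5$. The sum is negative.

The last two cases involve finitely many $d$, so (11) follows.

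**Making the example finite.** Move $z_0$ to a nearby root of unity, keeping the defining formulas for $\xi$, $m_0$ and $p(z_0)$. This preserves (11), because the first case above does not use the phase and the remaining inequalities are strict and finite in number.

Next, in the continuous part of $\lambda$, replace $\tau$ by the uniform distribution on the $N$th roots of unity, where $N$ is a large multiple of the order of $z_0$. By (3), the density is continuous and vanishes at $z=1$, so the mass of this part tends to one. The sequence $c_1$ is absolutely summable, and it is replaced by $\sum_lc_1(d+lN)$. The difference from $c_1(d)$ tends to zero uniformly over $|d|\le N/2$. For large $N$, then, $U_m$ and $V_n$ have period $N$, and (11) holds with $d$ taken modulo $N$.

Only finitely many strict inequalities remain. They survive if we replace each one-step rotation by a nearby root of unity, all of a common order at least three, and restrict $y$ to the roots of that order. The state space is now finite.

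**Ergodicity and the starting point.** Restart the chain from $\mu$ with a sufficiently small probability at each step. This makes it irreducible and aperiodic without changing any of the learner's answers.

Finally, add $V_0+M\mathbf 1$ to $\mathcal H$ for a large constant $M$, and start there. Since $A\mathbf 1=0$, the targets are unchanged, and the new hypothesis is too distant ever to be returned. The iterates are $V_n+a^nM\mathbf 1$, which approach the periodic orbit. ∎
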